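# The Chase with Choices – Deciding Acyclicity without Turning Disjunctions into Conjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chase is a reasoning procedure for disjunctive existential rules that need not terminate. Model-Faithful Acyclicity (MFA) and its relatives DMFA and RMFA guarantee termination, and Gerlach (2026) unified them in a framework that allows constants and any order of rule applications. That framework reads every disjunction as a conjunction. We introduce *Branch-Faithful Acyclicity* (BFA), which respects that a trigger picks only one disjunct. BFA guarantees termination and strictly contains the framework's versions of all three conditions. Although it quantifies over all databases, it is decidable, and 3ExpTime-complete, for the Skolem and the restricted chase. No sound termination condition decidable in 2ExpTime contains it. If no existential-free disjunct shares a predicate with another disjunct of its rule, then BFA determines exactly whether the Skolem chase can create a cyclic term. Without this restriction, that question is undecidable. We also extend the theorem that a chase without alternative matches yields a strong core from deterministic to disjunctive rules.

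## 1 Introduction

The chase extends a database with new facts until a given set of existential rules is satisfied. For a rule with several disjuncts, it branches and commits to one disjunct in each branch. We begin with an example where this commitment is the only reason for termination. We then recall the known guarantees, explain why they miss the example, and state our results.

**Example 1.** Let $R_0$ consist of the rules

$$
\begin{aligned}
\rho_1 &: A(x)\to\exists y.\,P(x,y)\\
\rho_2 &: P(x,y)\land E(u)\to B(y,u)\lor C(y,u)\\
\rho_3 &: B(y,u)\land C(y,u)\to A(y).
\end{aligned}
$$

On the database $\{A(a),E(b)\}$, the chase derives $P(a,f(a))$, where the Skolem term $f(a)$ names a fresh element. One branch then adds $B(f(a),b)$, the other adds $C(f(a),b)$, and both end. If $\lor$ is replaced by $\land$, the chase creates $f(f(a))$, $f(f(f(a)))$, and so on.

### 1.1 Known Guarantees for the Chase

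Chase termination on all databases is undecidable (Gogacz and Marcinkowski 2014), so one uses sufficient conditions. MFA (Cuenca Grau et al. 2013) chases the *critical instance* of Marnette (2009) and checks that no Skolem symbol is nested in itself. RMFA (Carral, Dragoste, and Krötzsch 2017) and DMFA (Gerlach and Carral 2023) handle disjunctive rules and skip certain triggers that can never be applied. All three are decidable in 2ExpTime. For the restricted chase without disjunctions, further conditions are due to Karimi, Zhang, and You (2021) and Hanisch and Krötzsch (2024).

The closest work to ours is that of Gerlach (2026). It describes chase variants by an *obsolescence condition* and proves, in Lean, one termination theorem covering MFA, DMFA, and RMFA, with constants in rules and any order of rule applications. Strengthening a result of Krötzsch (2020), it also shows that a chase without *alternative matches* yields a strong core if the rules are deterministic.

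### 1.2 The Need for Tracking Choices

These MFA-like tests add *all* disjuncts of each trigger they apply, so they reject Example 1. Branching on the critical instance would not be a sound repair. Indeed, replace $C(y,u)$ by $C(y,v)$ in $\rho_3$. The chase then terminates on every database with one constant, but not on $\{A(a),E(a),E(b)\}$. We will see that the first cyclic term may require triply exponentially many constants. A test that respects disjunctions must therefore account for choices made all over a large, unknown database.

### 1.3 Our Contribution – Branch-Faithful Acyclicity

We call a rule set *$k$-BFA* if no derivation from any database nests a Skolem symbol more than $k$ times. Here a derivation may apply several triggers of one rule at once, all with the same disjunct.

Below, $M_o(R)$ is the fact set computed by the MFA-like test with blocking for the obsolescence condition $o$. Skolem and restricted obsolescence are both *stable* and *given by patterns* (Section 2). A rule set is *separated* if no disjunct without existential variables shares a predicate with another disjunct of the same rule.

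**Theorem 1.** *Let $R$ be a finite set of disjunctive existential rules, possibly with constants. Let $o$ be an obsolescence condition and $k\ge1$.*

- *(a) If $R$ is $k$-BFA for $o$, then $R$ terminates for $o$.*
- *(b) Let $o$ be stable. If $M_o(R)$ has no $k$-cyclic term, then $R$ is $k$-BFA for $o$. The converse fails: $R_0$ is 1-BFA, while $M_o(R_0)$ is infinite.*
- *(c) For Skolem obsolescence, a separated $R$ is $k$-BFA if and only if no chase branch on any database contains a $k$-cyclic term.*
- *(d) If $o$ is given by patterns and $k$ is given in unary, deciding $k$-BFA is 3ExpTime-complete. Hardness holds for both Skolem and restricted obsolescence, for every fixed $k$, on separated, constant-free rule sets of arity at most four.*

Parts (a)–(c) are proved in Section 5 and part (d) in Sections 6 and 7. We also show the following.

- The strong core theorem holds for disjunctive rules, under a weaker hypothesis (Section 4).
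- Every sound termination condition in 2ExpTime misses some 1-BFA rule set (Section 7.1).
- For arbitrary rule sets, it is undecidable whether a Skolem chase branch on some database contains a cyclic term (Section 7.2).

The proofs have not been machine-checked.

## 2 Rules, Triggers, and Obsolescence

We use the setting of Gerlach (2026). A *rule* $\rho$ has the form $B\to\bigvee_{i=1}^{m}\exists\vec z_i.\,H_i$ with $m\ge1$. Here $B$ and the nonempty $H_i$ are conjunctions of function-free atoms, and each variable of $\vec z_i$ occurs in $H_i$. The *frontier* $\vec y$ lists the variables occurring in both body and head. The rule is *deterministic* if $m=1$, and *Datalog* if it also has no existential variable. Skolemization replaces each $z\in\vec z_i$ by $f^{\rho,i}_z(\vec y)$.

Fix a finite rule set $R$. *Ground terms* are built from constants and the Skolem symbols of $R$, and *facts* are ground atoms. A *database* is a finite set of function-free facts, without loss of generality over the predicates of $R$.

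The *depth* of a term is the largest number of function symbols on a root-to-leaf path. A term is *$k$-cyclic* if some symbol occurs more than $k$ times on such a path. *Cyclic* means 1-cyclic. A *match* of an atom set $Q$ in a fact set $F$ is a substitution $h$ of its variables with $h(Q)\subseteq F$.

A *trigger* $\lambda=(\rho,\sigma)$ consists of a rule and a map $\sigma$ from its body variables to ground terms. We write $\mathrm{body}(\lambda)$ for $\sigma(B)$ and $\mathrm{out}_i(\lambda)$ for the image of the Skolemized $H_i$. The *key* of $\lambda$ is $\mathrm{key}(\lambda)=(\rho,\sigma(\vec y))$. Outputs depend only on the key.

A trigger is *loaded* for $F$ if $\mathrm{body}(\lambda)\subseteq F$. It is *satisfied* in $F$ if some $H_i$, with its frontier variables instantiated by $\sigma$, has a match in $F$.

An *obsolescence condition* declares when a trigger is *obsolete* for a fact set, subject to four requirements.

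- **(O1)** A trigger obsolete for $F$ is obsolete for all supersets of $F$.
- **(O2)** A trigger obsolete for $F$ is satisfied in $F$.
- **(O3)** If $\mathrm{out}_i(\lambda)\subseteq F$ for some $i$, then $\lambda$ is obsolete for $F$.
- **(O4)** Obsolescence depends only on the key.

A trigger is *active* if it is loaded and not obsolete. Under *Skolem obsolescence*, only the triggers in (O3) are obsolete. Under *restricted obsolescence*, all satisfied triggers are.

Consider maps $\mu$ from constants to ground terms that fix the constants of $R$. They act on terms by replacing occurrences of constants. A condition is *stable* if, for every such $\mu$, the trigger $\mu(\lambda)$ is obsolete for $\mu(F)$ whenever $\lambda$ is obsolete for $F$.

A condition is *given by patterns* if it has the following form. Each rule $\rho$ comes with finitely many nonempty finite atom sets over the predicates of $R$. Their arguments are variables, constants of $R$, or terms $f^{\rho,i}_z(\vec y)$. Instantiating the frontier variables gives the *patterns of a key*. A trigger is obsolete for $F$ exactly if a pattern of its key has a match in $F$.

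Such conditions are stable, since matches can be composed with $\mu$. Skolem obsolescence is given by the Skolemized disjuncts, and restricted obsolescence by the disjuncts themselves.

## 3 The Chase in Batches

We allow a step to use several triggers, as in the rule-at-a-time chase of practical systems (see Benedikt et al. 2017).

**Definition 1.** A *batch derivation* is a finite or infinite sequence $F_0,F_1,\dots$ in which $F_0$ is a database and

$$F_s=F_{s-1}\cup\bigcup_{\lambda\in\Lambda_s}\mathrm{out}_{i_s}(\lambda).$$

Here $\Lambda_s$ is a nonempty finite set of triggers of one rule $\rho_s$, all active for $F_{s-1}$, and $i_s$ is a disjunct index of $\rho_s$. We say that step $s$ *uses* these triggers and their keys *with* $i_s$.

A *chase branch* is a batch derivation in which every $\Lambda_s$ is a singleton and every trigger is inactive from some point on (fairness). The rule set *terminates* if all its chase branches, on all databases, are finite.

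The maximal paths of a chase tree are chase branches, so termination makes all chase trees finite. Every finite derivation with singleton steps extends to a branch, by processing active triggers first in, first out. A branch is *Datalog-first* if it uses other rules only when no trigger of a Datalog rule is active.

**Lemma 2.** *In every batch derivation:*

- *(i) Each key is used in at most one step, and hence with at most one disjunct.*
- *(ii) If $f^{\rho,i}_z(\vec t)$ occurs in $F_s$, possibly as a subterm, then some step $s'\le s$ uses the key $(\rho,\vec t)$ with $i$.*

*Proof.* Once a key is used, all triggers with this key remain obsolete by (O3). This gives (i). For (ii), use induction on $s$. The database has no functional terms. An argument of an output fact is a constant, a term that already occurred, or a Skolem term of the used key and disjunct whose arguments already occurred. ∎

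## 4 Alternative Matches and Cores with Disjunctions

Before turning to termination, we remove determinism from the core theorem. Let $F_0,F_1,\dots$ be a chase branch with result $U=\bigcup_s F_s$. An *endomorphism* of $U$ is a map $h$ on its terms that fixes constants and satisfies $h(U)\subseteq U$. It need not respect the structure of Skolem terms. The set $U$ is a *strong core* if every endomorphism is an automorphism.

Suppose that step $s$ uses $\lambda$ with $i$, and let $Z_s$ be the set of terms it assigns to the variables $\vec z_i$. An *alternative match* for this step is a map $h$ that fixes constants and the frontier terms of $\lambda$, with $h(\mathrm{out}_i(\lambda))\subseteq U$ and $Z_s\not\subseteq h(Z_s)$. We call it *global* if it is an endomorphism of $U$ that fixes all terms of $F_{s-1}$.

**Theorem 3.** *For every set of disjunctive existential rules and every obsolescence condition, the result of a chase branch without global alternative matches is a strong core.*

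The earlier proofs extend homomorphisms from $F_s$ to all of $U$. With disjunctions, this may be impossible.

**Example 2.** Take the rules $A(x)\to\exists y.P(x,y)$ and $P(x,y)\to B(y)\lor C(y)$ and the database $\{A(a),P(a,b),B(b)\}$. One Skolem chase branch adds $P(a,f(a))$ and $C(f(a))$. Its alternative match $f(a)\mapsto b$ extends to no endomorphism. Theorem 3 applies to this branch.

Gerlach (2026) uses powers of an endomorphism to prove surjectivity. We use that idea for the entire proof.

*Proof of Theorem 3.* Let $h$ be an endomorphism. We show by induction on $s$ that some $h^m$ with $m\ge1$ fixes all terms of $F_s$. For $s=0$, these terms are constants.

Suppose that $h'=h^m$ fixes the terms of $F_{s-1}$. Since $h'$ is not a global alternative match for step $s$, we have $Z_s\subseteq h'(Z_s)$. As $Z_s$ is finite, $h'$ permutes it. Every term of $F_s$ is a constant, a term of $F_{s-1}$, or in $Z_s$. Hence $(h')^{|Z_s|!}$ fixes them all.

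Thus every finite set of terms of $U$ is fixed pointwise by a positive power of $h$. It follows that $h$ is injective and surjective. Finally, let $\alpha$ be a fact over the terms of $U$ with $h(\alpha)\in U$. Choose $m\ge1$ with $h^m(\alpha)=\alpha$. Then $\alpha=h^{m-1}(h(\alpha))\in U$. So $h$ is an automorphism. ∎

## 5 Beyond MFA-like Conditions

**Definition 2.** A rule set is *$k$-branch-faithful acyclic* ($k$-BFA) for $o$ if no batch derivation for $o$, from any database, contains a $k$-cyclic term.

*Proof of Theorem 1(a).* The constants of $R$ and of a database generate only finitely many terms that are not $k$-cyclic. By (O3), every step of a branch adds a new fact. So every branch is finite. ∎

For part (b), we spell out the MFA-like test, following Gerlach and Carral (2023) and Gerlach (2026). Let $\star$ be a constant outside $R$, and let $\pi$ replace every constant outside $R$ by $\star$. The *critical instance* consists of all function-free facts over the predicates of $R$, the constants of $R$, and $\star$.

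Given a trigger $\lambda$ over these constants, obtain $\lambda'$ by replacing each occurrence of $\star$ in its substitution with a separate fresh constant. The *backtracking* of $\lambda'$ consists of

- the set $\mathrm{body}(\lambda')$, and
- for each subterm $t=f^{\rho,i}_z(\vec t)$ in $\lambda'$, the set $\mathrm{body}(\lambda_t)\cup\mathrm{out}_i(\lambda_t)$. Here $\lambda_t$ has key $(\rho,\vec t)$ and maps its other variables to fresh constants.

The trigger $\lambda$ is *blocked* if $\lambda'$ is obsolete for this backtracking. Then $M_o(R)$ is the least superset of the critical instance that includes *all* outputs of every loaded, unblocked trigger.

The framework's DMFA and RMFA require that $M_o(R)$ has no cyclic term, for Skolem and restricted obsolescence respectively. MFA requires this of the larger set obtained without blocking. The proof below is unchanged if occurrences of rule constants in the substitution are renamed apart as well.

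*Proof of Theorem 1(b).* We adapt the usual soundness argument and show $\pi(F_s)\subseteq M_o(R)$ for every batch derivation, by induction on $s$. This suffices because $\pi$ preserves $k$-cyclicity. The case $s=0$ is clear.

Let $\lambda\in\Lambda_s$. By induction, $\pi(\lambda)$ is loaded for $M_o(R)$. Let $\lambda'$ be its renamed version, and define $\mu$ on the new constants so that $\mu(\lambda')=\lambda$. For each functional subterm $t$ in $\lambda'$, the term $\mu(t)$ occurs in $F_{s-1}$. By Lemma 2(ii), an earlier step used a trigger with the key and disjunct of $\mu(t)$. Extend $\mu$ to the fresh constants of $\lambda_t$ so that $\mu(\lambda_t)$ is this trigger.

Now $\mu$ maps the backtracking of $\lambda'$ into $F_{s-1}$. If $\pi(\lambda)$ were blocked, stability and (O1) would make $\lambda$ obsolete for $F_{s-1}$. So $\pi(\lambda)$ is not blocked, and $\pi(\mathrm{out}_{i_s}(\lambda))\subseteq M_o(R)$.

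Next consider $R_0$. Deriving $A(t)$ for a functional $t$ requires facts $B(t,u)$ and $C(t,u)$. Both would come from the same key of $\rho_2$, contradicting Lemma 2(i). Hence $f$ is only applied to constants, and $R_0$ is 1-BFA.

In contrast, suppose that $A(t)\in M_o(R_0)$ for $t=f^m(\star)$. A term $f^l(c)$ contributes only the facts $A(f^j(c))$ and $P(f^j(c),f^{j+1}(c))$ with $j<l$ to a backtracking. By (O2), none of the following triggers is therefore blocked:

- $\rho_1$ with $x=t$;
- $\rho_2$ with $(x,y,u)=(t,f(t),\star)$;
- $\rho_3$ with $(y,u)=(f(t),\star)$.

So $A(f(t))\in M_o(R_0)$. By induction, $M_o(R_0)$ is infinite. ∎

In particular, for stable $o$, a finite $M_o(R)$ implies that $R$ is $k$-BFA for some $k$.

*Proof of Theorem 1(c).* It suffices to split every batch step into singleton steps. Go through $\Lambda_s$ in any order, adding $\mathrm{out}_{i_s}(\lambda)$ unless it is already present. Suppose that a trigger $\lambda$ which is not skipped has become obsolete. Then $\mathrm{out}_j(\lambda)\subseteq F_s$ for some $j\ne i_s$.

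If $H_j$ has no existential variable, it shares no predicate with $H_{i_s}$. Then $\mathrm{out}_j(\lambda)\subseteq F_{s-1}$, although $\lambda$ was active for $F_{s-1}$. Otherwise, Lemma 2(ii) shows that the key of $\lambda$ is used with $j$. It is also used with $i_s$, contradicting Lemma 2(i). ∎

**Remark 1.** Gerlach's framework admits other blocking tests, and for each of them $\pi$ maps every chase branch into the computed fact set. By (c), for the Skolem chase on separated rule sets, BFA thus contains every possible instance of the framework.

## 6 Schedules Decide Acyclicity

In this section, we prove the upper bound of Theorem 1(d). We unfold the derivation of a fact into a tree, as is classical for Datalog (Chaudhuri and Vardi 1992). Gogacz, Marcinkowski, and Pieris (2020) similarly use tree-like databases for the restricted chase on guarded rules.

Our rules are arbitrary, and different parts of the tree can interfere in two ways. They may pick different disjuncts for one key, and they may make each other's triggers obsolete. We control both by recording when things happen.

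### 6.1 Events and Schedules

Let $n\ge2$ bound the size of $R$, the patterns, and $k$ in unary. Let $d\le n^2$ be $k$ times the number of Skolem symbols. A trigger or key is *small* if its terms have depth at most $d$. Every trigger without a $k$-cyclic term is small.

A *query* is a nonempty set of at most $n$ atoms over the predicates of $R$. Its arguments are variables from the input or ground terms of depth at most $d+1$. We identify a fact $\alpha$ with $\{\alpha\}$. An *event* is a query or a small key.

The *support* $\mathrm{supp}(e)$ of an expression $e$ is the set of its constants that do not occur in $R$. For a finite set $X$ of such constants, let $\mathcal E(X)$ be the set of events with support contained in $X$. If a key lies in $\mathcal E(X)$, so do its patterns and its output facts.

Colour the positive rationals with the pairs $(\rho,i)$ of a rule and a disjunct index, so that each colour is dense. A *time* is an element of $\mathbb Q_{\ge0}\cup\{\infty\}$.

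**Definition 3.** A *schedule* on $X$ is a map $\tau$ from $\mathcal E(X)$ to times that satisfies the following for events in $\mathcal E(X)$.

- **(S1)** $\tau(Q)\le\tau(Q')$ if $Q'$ results from $Q$ by substituting a ground term for a variable.
- **(S2)** $\tau(Q_1\cup Q_2)\le\max(\tau(Q_1),\tau(Q_2))$ if $Q_1$ and $Q_2$ share no variable.
- **(S3)** If $\kappa$ is a key of $\rho$ with $q=\tau(\kappa)<\infty$, then $q>0$ and its colour has the form $(\rho,i)$. Moreover, $\tau(\alpha)\le q\le\tau(Q)$ for all $\alpha\in\mathrm{out}_i(\kappa)$ and all patterns $Q$ of $\kappa$.

Intuitively, $\tau(Q)$ is the first time at which $Q$ has a match, and $\tau(\kappa)$ is the time at which $\kappa$ is used. The colour records the chosen disjunct. For $\mathrm{supp}(e)\subseteq X$, we write $\tau|e$ for the restriction of $\tau$ to $\mathcal E(\mathrm{supp}(e))$. It is again a schedule.

**Definition 4.** The *justified* pairs $(\alpha,\tau)$ and the *ready* pairs $(\lambda,\tau)$ form the least sets closed under the rules below. Here $\alpha$ is a fact, $\lambda$ is a small trigger, and $\tau$ is a schedule on the support of the first component.

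- **(J1)** If $\alpha$ is function-free and $\tau(\alpha)=0$, then $(\alpha,\tau)$ is justified.
- **(J2)** Let $q=\tau(\mathrm{key}(\lambda))<\infty$. If $\tau(\beta)<q$ and $(\beta,\tau|\beta)$ is justified for every $\beta\in\mathrm{body}(\lambda)$, then $(\lambda,\tau)$ is ready. Its *time* is $q$, and its *output* is $\mathrm{out}_i(\lambda)$, where $(\rho,i)$ is the colour of $q$.
- **(J3)** If $\alpha$ is in the output of a ready pair $(\lambda,\tau)$ whose time is $\tau(\alpha)$, then $(\alpha,\tau|\alpha)$ is justified.

**Example 3.** In Example 1, the trigger of $\rho_3$ with $y=f(a)$ and $u=b$ is never part of a ready pair. A schedule on $\{a,b\}$ gives the key $(\rho_2,(f(a),b))$ a single time. Justifying $B(f(a),b)$ requires this time to have colour $(\rho_2,1)$, while justifying $C(f(a),b)$ requires $(\rho_2,2)$.

### 6.2 From Derivations to Schedules and Back

**Lemma 4.** *$R$ fails to be $k$-BFA if and only if the output of some ready pair contains a $k$-cyclic term.*

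*Proof.* ($\Rightarrow$) Take a batch derivation $F_0,\dots,F_m$ in which $F_m$ is the first set with a $k$-cyclic term. All used triggers are small. Choose times $0=q_0<q_1<\dots<q_m$ such that $q_s$ has colour $(\rho_s,i_s)$ for $s\ge1$.

For a query $Q$, let $\tau(Q)=q_s$ for the least $s$ such that $Q$ has a match in $F_s$. For a key $\kappa$, let $\tau(\kappa)=q_s$ if step $s$ uses it, which is well defined by Lemma 2(i). All remaining events get time $\infty$.

Conditions (S1) and (S2) are immediate. Condition (S3) holds because a key used in step $s$ has its chosen output in $F_s$, while none of its patterns has a match in $F_{s-1}$. So every restriction of $\tau$ to a set $\mathcal E(X)$ is a schedule.

We show by induction on $s$ that $(\alpha,\tau|\alpha)$ is justified for all $\alpha\in F_s$. For $s=0$, use (J1). For $s>0$, the induction hypothesis and (J2) make $(\lambda,\tau|\lambda)$ ready for each $\lambda\in\Lambda_s$. Then (J3) covers $F_s\setminus F_{s-1}$. Some trigger in $\Lambda_m$ gives the required ready pair.

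($\Leftarrow$) *Building a tree.* Unfold the inductive definition of the given ready pair into a finite tree $T$. Each node $v$ carries a ready pair $(\lambda_v,\tau_v)$, and we put $X_v=\mathrm{supp}(\lambda_v)$. For each $\beta\in\mathrm{body}(\lambda_v)$, one of two cases holds.

- The fact $\beta$ is justified by (J1). We call it *initial*.
- There is a child $u$ for $\beta$, whose time is $\tau_v(\beta)$, whose output contains $\beta$, and which satisfies $\tau_u|\beta=\tau_v|\beta$.

Definition 4 is invariant under permutations of the constants outside $R$. Working from the leaves upwards, rename the subtree of each child for a fact $\beta$. The renaming fixes $\mathrm{supp}(\beta)$ and makes all other constants in the supports of that subtree new. Afterwards $X_u\cap X_v=\mathrm{supp}(\beta)$ along each edge. Moreover, for each constant $c$, the nodes $v$ with $c\in X_v$ form a connected set.

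In a tree, intersections of connected sets are connected. So for every expression $e$, the set

$$N(e)=\{v : \mathrm{supp}(e)\subseteq X_v\}$$

is connected, possibly empty. Adjacent nodes agree on their common events. The schedules $\tau_v$ therefore combine into a single map $\tau$ on $\bigcup_v\mathcal E(X_v)$.

*Building a derivation.* Let $F_0$ be the set of initial facts, which is a database, and let $q_0=0$. Let $q_1<\dots<q_m$ be the distinct times of the nodes. Let $\Lambda_s$ contain the triggers of the nodes with time $q_s$, and obtain $F_s$ by adding their outputs to $F_{s-1}$. The colour of $q_s$ fixes one rule and one disjunct for this step.

By (J1) and (S3), every $\alpha\in F_s$ lies in some $\mathcal E(X_v)$ and has $\tau(\alpha)\le q_s$. Every trigger in $\Lambda_s$ is loaded for $F_{s-1}$, because each body fact is initial or is output by a child with a smaller time. To see that these triggers are not obsolete, we need the following.

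*Claim. If a query $Q\in\mathcal E(X_v)$ has a match $h$ in $F_s$, then $\tau(Q)\le q_s$.*

For each atom $a\in Q$, choose a node $v_a\in N(h(a))$. We use induction, first on the number of atoms plus the number of variables of $Q$, and then on $\sum_{a\in Q}\mathrm{dist}(v,v_a)$.

1. If $Q$ is a single fact, it lies in $F_s$ and we are done.
2. Suppose that $Q$ can be partitioned into two nonempty sets without common variables. Apply the induction hypothesis to both, and then (S2) at $v$.
3. Suppose that $v\in N(h(x))$ for a variable $x$ of $Q$. The term $h(x)$ occurs in $F_s$, so its depth is at most $d+1$. Substituting it for $x$ gives a smaller query in $\mathcal E(X_v)$ that still has a match in $F_s$. Apply the induction hypothesis, and then (S1) at $v$.
4. Otherwise, every atom of $Q$ has a variable, and $Q$ is connected through shared variables. For each variable $x$, the connected set $N(h(x))$ avoids $v$ and contains $v_a$ for all atoms $a$ containing $x$. Hence all $v_a$ lie in one component of $T-v$. Let $u$ be the neighbour of $v$ in that component. Each constant in $\mathrm{supp}(Q)$ lies in $X_v$ and in some $X_{v_a}$, and thus in $X_u$. So $Q\in\mathcal E(X_u)$. Replacing $v$ by $u$ decreases the sum of distances, and the induction hypothesis applies.

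This proves the claim. If some $\lambda_v\in\Lambda_s$ were obsolete for $F_{s-1}$, a pattern $Q\in\mathcal E(X_v)$ of its key would have a match in $F_{s-1}$. The claim would give $\tau(Q)\le q_{s-1}<q_s$, contradicting (S3).

So $F_0,\dots,F_m$ is a batch derivation. It contains the output of the root, and hence a $k$-cyclic term. ∎

### 6.3 Counting Schedules

*Proof of the upper bound in Theorem 1(d).* A small trigger has at most $w=n^{d+1}$ constants. Fix a pool of $w$ constants outside $R$. Every stage of the induction in Definition 4 is invariant under permutations of the constants outside $R$. In (J3) we have $\mathrm{supp}(\alpha)\subseteq\mathrm{supp}(\lambda)$, so if $\alpha$ is supported in the pool, we can move $\lambda$ into the pool while fixing $\alpha$. It therefore suffices to consider pairs supported in the pool.

A term of depth at most $d+1$ has size exponential in a polynomial of $n$. Hence there are doubly exponentially many events and small triggers over the pool.

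The *type* of a schedule consists of the total preorder that it induces on $\mathcal E(X)$ and a label for each event: $0$, $\infty$, or the colour of its time. There are at most $((n+2)\,|\mathcal E(X)|)^{|\mathcal E(X)|}$ types on $X$, which is triply exponential.

Since all colours are dense, a labelled total preorder is realised by times exactly if tied events have equal labels, the events labelled $0$ (if any) form the least class, and those labelled $\infty$ (if any) form the greatest. Conditions (S1)–(S3) can be checked on the labelled preorder.

By the back-and-forth argument, every finite, strictly increasing, colour-preserving partial map of the positive rationals extends to a colour-preserving order automorphism. So two schedules of the same type differ by such an automorphism. Each stage of Definition 4 is invariant under these automorphisms and thus depends only on types.

We can therefore compute the least fixed point on types. There are triply exponentially many pairs, and the computation takes time polynomial in this bound. Lemma 4 then gives the answer. ∎

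**Remark 2.** The original DMFA and RMFA block more triggers, by closing the backtracking under Datalog rules, and they only cover Datalog-first branches. For constant-free rules, BFA can incorporate this. In Definitions 1 and 4, forbid every trigger $\lambda$ for which $\pi(\lambda)$ is blocked in the original sense. Lemma 4 still holds, since its proof changes triggers only by renaming constants. The resulting decidable condition contains the original one, because $\pi$ maps each remaining derivation into the originally computed set. It is sound for Datalog-first branches, because the original soundness proofs show that these use no forbidden trigger.

## 7 The Price of Disjunction

### 7.1 A Matching Lower Bound

We prove a statement that applies to every sound condition containing BFA.

**Theorem 5.** *For every language $L$ in 3ExpTime, one can compute in polynomial time, from a word $\omega$, a separated and constant-free rule set $R_\omega$ of arity at most four with the following properties for every obsolescence condition.*

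- *If $\omega\notin L$, then $R_\omega$ is 1-BFA.*
- *If $\omega\in L$, then $R_\omega$ has an infinite Datalog-first chase branch on some database.*

An infinite branch contains $k$-cyclic terms for all $k$, and 3ExpTime is closed under complement. So Theorem 5 completes the proof of Theorem 1(d).

The idea is that Skolem terms provide doubly exponentially many tape cells. A disjunctive rule then attaches an entire machine configuration to each database constant.

*Proof.* 3ExpTime equals alternating doubly exponential space (Chandra, Kozen, and Stockmeyer 1981). So $L$ has an alternating machine whose configurations on $\omega$ are words of length $N=2^{2^p}$, with $p$ polynomial in $|\omega|$. Their alphabet $\Gamma$ consists of tape symbols and pairs of a state and a tape symbol.

We assume that all computations halt and that the first and last cells hold a marker $\#$ and are never visited. Each non-halting configuration has two successors, indexed by $\delta\in\{0,1\}$. A function $\mathrm{next}_\delta:\Gamma^3\to\Gamma$ gives each inner letter of the $\delta$-successor from the old letters at that cell and its neighbours. The initial configuration is $\iota_0\cdots\iota_\ell$, followed by blanks $\sqcup$ and a final $\#$, where $\iota_0=\#$ and $\ell=O(|\omega|)$.

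*The rules.* Every predicate except the unary $\mathit{Go}$ and $E$ has an extra first argument $c$, called the *context*, which we do not display. One rule opens a context:

$$\mathit{Go}(x)\to\exists c,z,z'.\ \mathit{New}(x)\land L_0(z)\land L_0(z')\land \mathit{Min}_0(z)\land \mathit{Succ}_0(z,z')\land \mathit{Max}_0(z').\tag{1}$$

Let $g$ be the Skolem symbol for $c$. For each $j<p$, we order pairs lexicographically, using the standard construction of Calì, Gottlob, and Pieris (2012):

$$L_j(x)\land L_j(y)\to\exists z.\ P_j(x,y,z)\land L_{j+1}(z)\tag{2}$$

$$
\begin{aligned}
&P_j(x,x,z)\land \mathit{Min}_j(x)\to \mathit{Min}_{j+1}(z)\\
&P_j(x,x,z)\land \mathit{Max}_j(x)\to \mathit{Max}_{j+1}(z)\\
&P_j(x,y,z)\land P_j(x,y',z')\land \mathit{Succ}_j(y,y')\to \mathit{Succ}_{j+1}(z,z')\\
&P_j(x,y,z)\land P_j(x',y',z')\land \mathit{Succ}_j(x,x')\land \mathit{Max}_j(y)\land \mathit{Min}_j(y')\to \mathit{Succ}_{j+1}(z,z').
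\end{aligned}
$$

From now on, $\mathit{Min}$, $\mathit{Succ}$, and $\mathit{Max}$ refer to level $p$. The only disjunctive rule is

$$E(a)\land L_p(x)\to\bigvee_{\gamma\in\Gamma}T_\gamma(a,x).\tag{3}$$

The next rules recognise successors, for all $\delta$ and all $\gamma,\gamma',\gamma''\in\Gamma$:

$$
\begin{aligned}
&E(a)\land \mathit{Min}(x)\land T_\#(b,x)\to S_\delta(a,b,x)\\
&S_\delta(a,b,x)\land \mathit{Succ}(x,y)\land \mathit{Succ}(y,z)\land T_\gamma(a,x)\land T_{\gamma'}(a,y)\land T_{\gamma''}(a,z)\\
&\qquad{}\land T_{\mathrm{next}_\delta(\gamma,\gamma',\gamma'')}(b,y)\to S_\delta(a,b,y)\\
&S_\delta(a,b,x)\land \mathit{Succ}(x,y)\land \mathit{Max}(y)\land T_\#(b,y)\to \mathit{Step}_\delta(a,b).
\end{aligned}
$$

For letters $\gamma$ with an accepting, existential, or universal state, respectively, we add

$$
\begin{aligned}
&T_\gamma(a,x)\to \mathit{Win}(a)\\
&T_\gamma(a,x)\land \mathit{Step}_\delta(a,b)\land \mathit{Win}(b)\to \mathit{Win}(a)\qquad(\delta=0,1)\\
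&T_\gamma(a,x)\land \mathit{Step}_0(a,b)\land \mathit{Win}(b)\land \mathit{Step}_1(a,b')\land \mathit{Win}(b')\to \mathit{Win}(a).
\end{aligned}
$$

Finally, an accepting initial configuration restarts the process:

$$
\begin{aligned}
&\mathit{Min}(x_0)\land\textstyle\bigwedge_{j<\ell}\mathit{Succ}(x_j,x_{j+1})\land\bigwedge_{j\le\ell}T_{\iota_j}(a,x_j)\to \mathit{Init}(a,x_\ell)\\
&\mathit{Init}(a,x)\land \mathit{Succ}(x,y)\land T_\sqcup(a,y)\to \mathit{Init}(a,y)
\end{aligned}
$$

$$\mathit{Init}(a,x)\land \mathit{Succ}(x,y)\land \mathit{Max}(y)\land T_\#(a,y)\land \mathit{Win}(a)\to \mathit{Go}(c).\tag{4}$$

*The case $\omega\notin L$.* Consider any batch derivation. Every context is a constant or a term $g(t)$. Fix a context $c=g(t)$, and note that no database fact mentions it.

By induction on $j$, the $L_j$-elements in this context are among $2^{2^j}$ intended terms: the two from (1) at level 0, and one for each pair of level $j$ at level $j+1$. Likewise, all facts for $\mathit{Min}_j$, $\mathit{Succ}_j$, and $\mathit{Max}_j$ in this context are true in the lexicographic order of these terms.

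The predicate $E$ occurs in no head, so it holds only for constants. A fact $T_\gamma(a,x)$ in context $c$ can only come from the key of (3) determined by $c$, $a$, and $x$. By Lemma 2(i), there is at most one such $\gamma$. Each constant $a$ thus carries a partial word $w_a$ of length $N$.

Suppose that $w_a$ is a non-halting configuration. Induction along the order shows that $S_\delta(a,b,x)$ implies that $w_b$ is defined and agrees with the $\delta$-successor of $w_a$ up to position $x$. So $\mathit{Step}_\delta(a,b)$ implies that $w_b$ is this successor.

Induction on the step deriving $\mathit{Win}(a)$ now shows the following: if $\mathit{Win}(a)$ holds and $w_a$ is a reachable configuration, then the machine accepts from $w_a$. The body of (4) forces $w_a$ to be the initial configuration. Since $\omega\notin L$, rule (4) is never used in context $c$.

Consequently, $\mathit{Go}$ holds only for constants, whatever the database says about constant contexts. The Skolem symbols of (1) are therefore applied only to constants. By induction on $j$, the arguments of the level-$j$ symbol of (2) contain only symbols of (1) and of lower levels. So no term is cyclic.

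*The case $\omega\in L$.* Take the database $\{\mathit{Go}(e)\}\cup\{E(a_w):w\in\Gamma^N\}$ and proceed in rounds. Round $r\ge0$ applies (1) to $t=g^r(e)$. It then exhaustively applies the unsatisfied loaded triggers of the other rules in context $g(t)$, giving priority to Datalog rules. For $a_w$ and a cell $x$, rule (3) picks the letter of $w$ at $x$.

Each round is finite. It builds the full order and represents every configuration. Since the machine accepts, it derives $\mathit{Go}(g(t))$. The trigger of (1) for $g(t)$ is then unsatisfied, because only this trigger can produce a $\mathit{New}$-fact with second argument $g(t)$. So the next round can start.

All used triggers are unsatisfied and hence active by (O2). A loaded trigger of (1), (2), or (3) can only become satisfied through its own application here. Thus every loaded trigger eventually has one of its outputs present, and (O3) gives fairness. We have an infinite Datalog-first branch for every obsolescence condition. ∎

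**Corollary 6.** *Fix an obsolescence condition. Let $\mathcal C$ be a class of rule sets that is decidable in 2ExpTime and whose members have no infinite Datalog-first branch. Then $\mathcal C$ misses a separated rule set that is 1-BFA for every obsolescence condition.*

*Proof.* Otherwise, $\omega\notin L$ would be equivalent to $R_\omega\in\mathcal C$. This would give 3ExpTime $\subseteq$ 2ExpTime, contradicting the time hierarchy theorem. ∎

**Remark 3.** Apply the construction to a deterministic machine that works in doubly exponential space and accepts inputs of length $m$ after at least $2^{2^{2^m}}$ steps. A cyclic term requires a use of (4) in a functional context. Tracing the $\mathit{Win}$-facts back from this use gives a separate constant for each configuration of the run. So there are non-terminating rule sets of size polynomial in $m$ that create no cyclic term on any database with fewer than $2^{2^{2^m}}$ constants.

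### 7.2 Why Batches Are Needed

One might prefer to use chase branches in Definition 2. For arbitrary rule sets, this would lose decidability.

**Proposition 7.** *It is undecidable whether a set of disjunctive existential rules has a Skolem chase branch, on some database, that contains a cyclic term.*

*Proof.* We reduce from Post's correspondence problem for pairs $(u,v)$ of nonempty binary words. The encoding follows the known interaction of Datalog with functional dependencies (Abiteboul and Hull 1988). Here a disjunction enforces the dependency.

We hide the context $c$ as before. For $u=u_1\cdots u_m$, let $\varphi_u(a_0,a_m)$ abbreviate $\bigwedge_{j=1}^m\big(T_{u_j}(a_{j-1})\land \mathit{Next}(a_{j-1},a_j)\big)$, with new inner variables at each use. Take the following rules, with the fourth and fifth included for each pair $(u,v)$:

$$
\begin{aligned}
&\mathit{Go}(x)\to\exists c.\,\mathit{New}(x)\\
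&\mathit{New}(x)\land E(a)\to T_0(a)\lor T_1(a)\lor T_\#(a)\\
&\mathit{New}(x)\land E(a)\land E(b)\to(\mathit{Next}(a,b)\land K(a))\lor K(a)\\
&\varphi_u(a,b)\land\varphi_v(a,b')\to W(b,b')\\
&W(a,a')\land\varphi_u(a,b)\land\varphi_v(a',b')\to W(b,b')\\
&W(a,a)\land T_\#(a)\to \mathit{Go}(c).
\end{aligned}
$$

A branch contains a cyclic term exactly if it derives $\mathit{Go}(c)$ for a functional $c$. In such a context, each constant has at most one label from $\{0,1,\#\}$, by Lemma 2(i). It also has at most one $\mathit{Next}$-successor, since $K(a)$ makes all further triggers of the third rule for $c$ and $a$ obsolete.

A derivation of $\mathit{Go}(c)$ gives two walks that start at the same constant and end at a constant labelled $\#$. All their earlier vertices are labelled $0$ or $1$, and they spell the two concatenations of one nonempty sequence of pairs. Both must be the unique walk from the start to the first $\#$. So this sequence is a solution.

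Conversely, let a solution spell a word of length $m$. Start from $\mathit{Go}(e)$ and $E(a_0),\dots,E(a_m)$ and open a context. Choose labels and successors so that the path $a_0,\dots,a_m$ spells the word followed by $\#$. The Datalog rules then derive $\mathit{Go}(c)$, and this derivation extends to a branch. ∎

## 8 Concluding Remarks

We have shown that (1) acyclicity remains decidable for the Skolem and restricted chase when disjunctions are kept as choices and triggers may be applied in batches, (2) the resulting condition strictly extends MFA, DMFA, and RMFA as unified by Gerlach (2026), at a cost of 3ExpTime that no sound condition containing it can avoid, and (3) the strong core theorem does not need deterministic rules.

BFA bounds the depth of terms independently of the database. It is not a characterisation of termination, and it does not subsume conditions that permit unbounded depth, such as that of Hanisch and Krötzsch (2024). Extending those conditions to exclusive choices is a natural next step. For practical use, one could track only a few selected keys in each schedule. It would also be worthwhile to verify Theorem 3 and Lemma 4 in Gerlach's Lean library.

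## References

- Abiteboul, S., and Hull, R. 1988. Data functions, Datalog and negation. In *Proc. SIGMOD*.
- Benedikt, M.; Konstantinidis, G.; Mecca, G.; Motik, B.; Papotti, P.; Santoro, D.; and Tsamoura, E. 2017. Benchmarking the chase. In *Proc. PODS*.
- Calì, A.; Gottlob, G.; and Pieris, A. 2012. Towards more expressive ontology languages: The query answering problem. *Artif. Intell.* 193.
- Carral, D.; Dragoste, I.; and Krötzsch, M. 2017. Restricted chase (non)termination for existential rules with disjunctions. In *Proc. IJCAI*.
- Chandra, A. K.; Kozen, D. C.; and Stockmeyer, L. J. 1981. Alternation. *J. ACM* 28(1).
- Chaudhuri, S., and Vardi, M. Y. 1992. On the equivalence of recursive and nonrecursive Datalog programs. In *Proc. PODS*.
- Cuenca Grau, B.; Horrocks, I.; Krötzsch, M.; Kupke, C.; Magka, D.; Motik, B.; and Wang, Z. 2013. Acyclicity notions for existential rules and their application to query answering in ontologies. *J. Artif. Intell. Res.* 47.
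- Gerlach, L. 2026. The chase in Lean – Crafting a formal library for existential rule research. In *Proc. KR*. arXiv:2604.22531.
- Gerlach, L., and Carral, D. 2023. General acyclicity and cyclicity notions for the disjunctive Skolem chase. In *Proc. AAAI*, 6372–6379.
- Gogacz, T., and Marcinkowski, J. 2014. All-instances termination of chase is undecidable. In *Proc. ICALP*.
- Gogacz, T.; Marcinkowski, J.; and Pieris, A. 2020. All-instances restricted chase termination. In *Proc. PODS*.
- Hanisch, P., and Krötzsch, M. 2024. Chase termination beyond polynomial time. *Proc. ACM Manag. Data* 2(2).
- Karimi, A.; Zhang, H.; and You, J.-H. 2021. Restricted chase termination for existential rules: A hierarchical approach and experimentation. *Theory Pract. Log. Program.* 21(1).
- Krötzsch, M. 2020. Computing cores for existential rules with the standard chase and ASP. In *Proc. KR*.
- Marnette, B. 2009. Generalized schema-mappings: From termination to tractability. In *Proc. PODS*.
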